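\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\Cof}{\operatorname{Cof}}
\newcommand{\curl}{\operatorname{curl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}

\title{A short proof of local delayed stabilization for a fluid--plate system
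with Navier slip conditions and friction on the controlled wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Djebour on a three-dimensional Navier--Stokes fluid coupled to a damped plate through Navier slip conditions. If the friction coefficient of the fixed wall is positive, every sufficiently regular stationary state is locally stabilizable, at any exponential rate, by a finite-dimensional delayed feedback localized on that wall. The feedback comes from a finite-rank approximation of a compact operator, and the nonlinear problem is solved by the inverse function theorem on one bounded time interval. The original statement also allows this friction coefficient to vanish. We show that it is false in that case, and that it becomes true if the control also enters the tangential stress condition.
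\end{abstract}

\tableofcontents

\section{Introduction}

A viscous incompressible fluid fills a horizontally periodic layer. The bottom of the layer is a rigid wall. The top is a damped elastic plate, which moves under the stress of the fluid. One wants to drive both to a given stationary state by acting on a piece of the wall, using only measurements that are at least $t_0$ units of time old. This problem was studied by Djebour \cite{Dj}, whose notation we mostly keep.

Let $\omega=(\R/L_1\mathbb{Z})\times(\R/L_2\mathbb{Z})$ and $\Gamma_0=\omega\times\{0\}$. A displacement $\eta:\omega\to(-1,\infty)$ determines
\[
\Omega(\eta)=\{x\in\omega\times\R\ ;\ 0<x_3<1+\eta(x_1,x_2)\},\qquad
\Gamma(\eta)=\{x\in\omega\times\R\ ;\ x_3=1+\eta(x_1,x_2)\}.
\]
On $\Gamma(\eta)$ we put $\wt N=(-\nabla\eta,1)$, $\wt n=\wt N/|\wt N|$ and $\wt\tau^i=e_i+\partial_i\eta\,e_3$ for $i=1,2$. On $\Gamma_0$ we put $\wt n=-e_3$ and $\wt\tau^i=e_i$. The tangential part of a vector $a$ is written $a_{\wt\tau}$. Let $L^2_0(\omega)$ be the space of functions of $L^2(\omega)$ with zero mean, and $M$ the orthogonal projection onto it. As in \cite{Dj}, all displacements belong to $L^2_0(\omega)$. The velocity $U$, the pressure $P$ and the displacement $\eta$ solve
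\begin{equation}\label{nav}
\left\{\begin{array}{rl}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\mathbb{T}(U,P)=f^S,\quad \nabla\cdot U=0&\text{in }\Omega(\eta),\\[2pt]
\partial_{tt}\eta+\alpha\Delta^2\eta-\delta\Delta\partial_t\eta+M\big(\mathbb{T}(U,P)\wt N\cdot e_3\big)=Mh^S&\text{in }\omega,
\end{array}\right.
\end{equation}
where $\mathbb{T}(U,P)=2\nu D(U)-PI_3$, $D(U)=\frac12(\nabla U+(\nabla U)^*)$ and $\alpha,\delta,\nu>0$. The boundary conditions are
\begin{equation}\label{navb}
\left\{\begin{array}{rrl}
(U-\mathbb{M}v)\cdot\wt n=0,&[2\nu D(U)\wt n+\beta_1U]_{\wt\tau}=\beta_0(\mathbb{M}v)_{\wt\tau}&\text{on }\Gamma_0,\\[2pt]
(U-\partial_t\eta\,e_3)\cdot\wt n=0,&[2\nu D(U)\wt n+\beta_2(U-\partial_t\eta\,e_3)]_{\wt\tau}=0&\text{on }\Gamma(\eta),
\end{array}\right.
\end{equation}
with friction coefficients $\beta_1,\beta_2\geq0$. The control $v$ acts through
\[
\mathbb{M}v=mv-\Big(\int_{\Gamma_0}mv\cdot\wt n\Big)m\wt n,\qquad m\in C^2(\Gamma_0),\quad\int_{\Gamma_0}m=1,
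\]
and the support of $m$ may be arbitrarily small. \emph{The model of \cite{Dj} is the case $\beta_0=\beta_1$.} We keep $\beta_0\in\R$ as a separate parameter, since this costs nothing. The initial conditions are
\begin{equation}\label{navc}
U(0)=U^0,\qquad\eta(0)=\eta^0,\qquad\partial_t\eta(0)=\eta^1.
\end{equation}
A stationary state is a time-independent solution $(w^S,p^S,\eta^S)$ of \eqref{nav}, \eqref{navb} with $v=0$.

Input delays in parabolic equations are usually compensated by a predictor for the unstable modes. Prieur and Tr\'elat \cite{PT} did this for a reaction-diffusion equation, and Djebour, Takahashi and Valein \cite{DTV} for general parabolic systems satisfying the Fattorini--Hautus criterion. For more recent work on linear systems with delays, see \cite{KR,MWY}.

To state the theorem we transport the unknowns to $\Omega=\Omega(\eta^S)$. Set
\begin{equation}\label{chg}
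J=\frac{1+\eta}{1+\eta^S},\qquad X(t,y)=(y_1,y_2,Jy_3),\qquad
\wt u=(\Cof\nabla X)^*\,U\circ X,\qquad\wt p=P\circ X,
\end{equation}
and
\[
z=(u,p,\xi)=(\wt u-w^S,\ \wt p-p^S,\ \eta-\eta^S),\qquad W_z=(u,\xi,\partial_t\xi).
\]
We write $\Gamma=\Gamma(\eta^S)$, and $N,n,\tau^i,a_\tau$ for the objects above when $\eta=\eta^S$. For a function $\zeta$ on $\omega$, the field $\cT\zeta$ equals $\zeta e_3$ on $\Gamma$ and $0$ on $\Gamma_0$. For a time interval $I$, let
\begin{gather*}
\mathbb{U}(I)=H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)),\\
\cX(I)=[\mathbb{U}(I)]^3\times L^2(I;H^1(\Omega)/\R)\times\big(H^2(I;L^2_0(\omega))\cap L^2(I;H^4(\omega))\big).
\end{gather*}
A \emph{strong solution} is a solution with $1+\eta>0$ and $z\in\cX(0,t)$ for all $t>0$. The space $\cX_{\infty,\gamma}$ is defined by the norm $\|e^{\gamma t}z\|_{\cX(0,\infty)}$. This norm controls $\sup_te^{\gamma t}\|W_z(t)\|_{H^1\times H^3\times H^1}$, so it is equivalent to the one in \cite{Dj}. Finally, we use the Hilbert spaces
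\begin{gather*}
\cH=[L^2(\Omega)]^3\times(H^2(\omega)\cap L^2_0(\omega))\times L^2_0(\omega),\qquad
\|(u,\xi,\zeta)\|_\cH^2=\|u\|^2+\alpha\|\Delta\xi\|^2+\|\zeta\|^2,\\
\V=\big\{(u,\xi,\zeta)\in\cH\cap\big([H^1(\Omega)]^3\times H^3(\omega)\times H^1(\omega)\big)\ ;\ \nabla\cdot u=0,\ (u-\cT\zeta)\cdot n=0\text{ on }\partial\Omega\big\},
\end{gather*}
the latter with the norm of $H^1\times H^3\times H^1$. Norms and inner products without a subscript are those of $L^2$.

\begin{Theorem}\label{main}
Assume $\beta_0\neq0$; in the model of \cite{Dj}, this means $\beta_1>0$. Let $t_0>0$, $\gamma>0$, $f^S\in[W^{2,\infty}(\omega\times\R)]^3$ and $h^S\in L^2(\omega)$. Let
\[
(w^S,p^S,\eta^S)\in[W^{2,\infty}(\Omega)]^3\times W^{1,\infty}(\Omega)/\R\times C^4(\omega),\qquad1+\eta^S>0,
\]
be a stationary state. There exist $R,C>0$, $N_\gamma\in\mathbb{N}^*$, $K\in L^\infty(\R^2;\cL(\cH))$ and
\[
\Phi_k\in\cH\cap\big([H^2(\Omega)]^3\times H^4(\omega)\times H^2(\omega)\big),\quad v_k\in[H^{3/2}(\Gamma_0)]^3,\qquad k=1,\dots,N_\gamma,
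\]
with the following property. If $W^0=(\wt u^0-w^S,\eta^0-\eta^S,\eta^1)$ belongs to $\V$ and $\|W^0\|_\V\leq R$, then \eqref{nav}, \eqref{navb}, \eqref{navc} with the feedback
\begin{equation}\label{fb}
v(t)=1_{[t_0,\infty)}(t)\sum_{k=1}^{N_\gamma}\Big(W_z(t-t_0)+\int_0^{t-t_0}K(t-t_0,s)W_z(s)\,ds,\ \Phi_k\Big)_\cH v_k
\end{equation}
has a unique strong solution, and
\begin{equation}\label{decay}
\|z\|_{\cX_{\infty,\gamma}}\leq C\|W^0\|_\V.
\end{equation}
\end{Theorem}

For $\beta_0=\beta_1>0$ this is the whole of \cite[Theorem 1.1]{Dj}. (There $f^S$ is given in $W^{2,\infty}(\Omega)$. It must be extended for \eqref{nav} to make sense, and any $W^{2,\infty}$ extension will do.) That theorem is also asserted for $\beta_0=\beta_1=0$, and in this case it is false.

\begin{Proposition}\label{counter}
Let $\beta_0=\beta_1=0$, $\beta_2\geq0$, $f^S=0$, $h^S=0$ and $(w^S,p^S,\eta^S)=0$. Let $k\in[0,\pi/2)$ solve $\nu k\tan k=\beta_2$, and let $\gamma>\nu k^2$. There is no constant $C$ such that, for all small $\varepsilon>0$, some control yields a strong solution with $W^0=(\varepsilon\cos(ky_3)e_1,0,0)$ satisfying \eqref{decay}.
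\end{Proposition}

\begin{Remark}
The step of \cite{Dj} that needs $\beta_1>0$ is the verification of the Fattorini--Hautus criterion. If $\beta_1=0$, the vanishing of the adjoint stress in the control region does not force the tangential adjoint velocity to vanish there, so the Cauchy data are incomplete.
\end{Remark}

\begin{Remark}
The normal trace of a strong solution is continuous in time, so $\mathbb{M}v\cdot n$ must not jump at $t=t_0$. Our $\Phi_k$ are chosen so that only the integral term of \eqref{fb} contributes, and our control is smooth in time.
\end{Remark}

Without delay and with no-slip conditions, fluid--beam systems were stabilized by Raymond \cite{Ray} and by Badra and Takahashi \cite{BT}. Strong solutions of the present model were constructed by Djebour and Takahashi \cite{DT}. The proof in \cite{Dj} expands the transformed equations term by term, constructs the generator of the linearized system, the control operator and their adjoints, and then applies the abstract theorem of \cite{DTV}. It also takes from \cite{DT} the analyticity of the semigroup and part of the nonlinear estimates.

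We use none of these results. Our feedback observes the system for one unit of time, waits for $t_0$, acts for one unit of time, and starts again. Over one such period the free linearized flow is a compact operator. The observations are dense among linear forms, and the states reached by the controls are dense among states. Hence finitely many observations and controls cancel this compact operator up to an arbitrarily small error. The proof of the density of reachable states tests the equations only with triples having $\xi=0$. So the terms created by the motion of the domain are never computed: only their order matters.

Besides textbook material, we rely on two classical results about the fluid alone, both also invoked in \cite{Dj}. They are the $H^2$ regularity of the stationary Stokes problem and the unique continuation theorem of Fabre and Lebeau, which we use in its original time-dependent form. Several ideas are borrowed. Periodic feedbacks that prescribe the period map go back to Kabamba \cite{Ka}, and waiting out a delay is the act-and-wait principle \cite{In}. Phung, Wang and Xu \cite{PWX} stabilize the heat equation by alternating observation and action. Compactness and approximate controllability are combined to obtain a contraction in the theory of mixing, see \cite{KNS}. The linear problem is solved by the method of Agranovich and Vishik \cite{AV}. Lemma~\ref{resolvent} is a direct proof of a version of the analyticity estimate of \cite{DT}; for the plate alone, see \cite{CT}.

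Section~\ref{s2} writes the system in the fixed domain as an equation for a $C^1$ map. Section~\ref{s3} solves the linearized problem and constructs the feedback on one period. Section~\ref{s4} proves Theorem~\ref{main} and Proposition~\ref{counter}.

\section{Change of variables}\label{s2}

Functions on $\Gamma_0$, $\Gamma$ or $\Gamma(\eta)$ are identified with functions on $\omega$. We put $\beta=\beta_1$ on $\Gamma_0$ and $\beta=\beta_2$ on $\Gamma$, and
\begin{gather*}
\mathbb{G}(I)=H^{1/4}(I;L^2(\partial\Omega))\cap L^2(I;H^{1/2}(\partial\Omega)),\\
\cY(I)=[L^2(I\times\Omega)]^3\times\{g\in[\mathbb{G}(I)]^3\ ;\ g\cdot n=0\}\times L^2(I;L^2_0(\omega)).
\end{gather*}
The following facts are standard \cite[Chapters 1 and 4]{LM}. All the maps involved are continuous.
\begin{itemize}
\item[(a)] If $z\in\cX(I)$, then $\xi\in H^1(I;H^2(\omega))$ and $W_z\in C(\overline I;H^1\times H^3\times H^1)$. The value of $W_z$ at a given time can be any element of $\cH\cap(H^1\times H^3\times H^1)$.
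\item[(b)] If $u\in\mathbb{U}(I)$, the traces of $u$ and $\nabla u$ belong to $\mathbb{G}(I)$.
\item[(c)] Since $1/4<1/2$, extension by zero maps $\cY(I)$ into $\cY(\R)$, and the indicator functions of intervals are uniformly bounded multipliers of $\cY(I)$. Moreover, the elements $\theta(t)F_0$, with $\theta\in C_c^\infty(I)$ and $F_0$ independent of time, span a dense subspace of $\cY(I)$.
\end{itemize}

Let $b=\mathbb{M}v$, extended by zero on $\Gamma$. The Piola transform \eqref{chg} satisfies $\nabla\cdot\wt u=J(\nabla\cdot U)\circ X$ in $\Omega$, $\wt u\cdot N=(U\circ X)\cdot\wt N$ on $\Gamma$, and $\wt u_3=U_3$ on $\Gamma_0$. Since $N_3=\wt N_3=1$, incompressibility and the two normal conditions become the linear constraints
\begin{equation}\label{constr}
\nabla\cdot u=0\ \text{ in }\Omega,\qquad(u-\cT\partial_t\xi-b)\cdot n=0\ \text{ on }\partial\Omega.
\end{equation}
We denote by $\cX_b(I)$ the set of $z\in\cX(I)$ that satisfy \eqref{constr}.

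For the other equations, put $A=(\nabla X)^{-1}$, $\nabla_\xi=A^*\nabla$ and
\[
V=U\circ X=J^{-1}\nabla X\,(w^S+u),\qquad\Sigma=2\nu D(U)\circ X=\nu\big(\nabla_\xi V+(\nabla_\xi V)^*\big).
\]
Define $\cN=(\cN_1,\cN_2,\cN_3)$ by
\begin{equation}\label{defN}
\begin{aligned}
\cN_1(z)&=\partial_tV+\big((V-\partial_tX)\cdot\nabla_\xi\big)V-\nabla_\xi\cdot\Sigma+\nabla_\xi(p^S+p)-f^S\circ X,\\
\cN_2(z)\cdot\tau^i&=\big(\Sigma\wt n+\beta(V-\cT\partial_t\xi)\big)\cdot\wt\tau^i\quad(i=1,2),\qquad\cN_2(z)\cdot n=0,\\
\cN_3(z)&=\partial_{tt}\xi+\alpha\Delta^2(\eta^S+\xi)-\delta\Delta\partial_t\xi+M\big((\Sigma\wt N\cdot e_3-p^S-p)|_\Gamma-h^S\big).
\end{aligned}
\end{equation}
Then $\cN(0)=0$. By the chain rule, \eqref{nav}, \eqref{navb} is equivalent on $I$ to
\begin{equation}\label{abs}
z\in\cX_b(I),\qquad\cN(z)=Bb,\qquad\text{where }Bb=(0,\beta_0b_\tau,0).
\end{equation}

\begin{Lemma}\label{smooth}
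For $I$ bounded, $\cN$ is a $C^1$ map from a neighbourhood of $0$ in $\cX(I)$ to $\cY(I)$. Its derivative at $0$ is $\cL=\cL^0+\cL^1$, where
\[
\cL^0z=\begin{pmatrix}\partial_tu-\nabla\cdot\mathbb{T}(u,p)\\ {}[2\nu D(u)n]_\tau\\
\partial_{tt}\xi+\alpha\Delta^2\xi-\delta\Delta\partial_t\xi+M(\mathbb{T}(u,p)N\cdot e_3)\end{pmatrix},\quad
\cL^1z=\begin{pmatrix}(w^S\cdot\nabla)u+(u\cdot\nabla)w^S+Q_1\xi\\ \beta u_\tau+Q_2\xi\\ MQ_3\xi\end{pmatrix}.
\]
Here $Q_1\xi$ is a combination of $\nabla^j\xi$ $(j\leq3)$, $\partial_t\xi$ and $\nabla\partial_t\xi$ with bounded coefficients, while $Q_2\xi$ and $Q_3\xi$ are combinations of $\nabla^j\xi$ $(j\leq2)$ and $\partial_t\xi$ with Lipschitz coefficients. The coefficients do not depend on time.
\end{Lemma}

\begin{proof}
The space $\mathfrak{A}=H^1(I;H^1(\omega))\cap L^2(I;H^3(\omega))$ contains $\xi$, $\nabla\xi$ and $C^3(\omega)$. By the trace theorem and interpolation,
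\[
\mathfrak{A}\hookrightarrow C(\overline I;H^2)\cap C^{1/2}(\overline I;H^1)\hookrightarrow C^{1/3}(\overline I;H^{4/3})\hookrightarrow C^{1/3}(\overline I;L^\infty).
\]
In dimensions two and three we have $H^2\cdot H^r\subset H^r$ for $0\leq r\leq2$, $H^1\cdot H^1\subset L^2$, and $\|aa'\|_{H^3}\leq C(\|a\|_{H^3}\|a'\|_{H^2}+\|a\|_{H^2}\|a'\|_{H^3})$. With the Leibniz rule in time, this shows that $\mathfrak{A}$ is a Banach algebra and that it acts continuously by multiplication on $L^2(I;H^r(\Omega))$ and on $\mathbb{U}(I)$. It also acts on $\mathbb{G}(I)$, because $1/3>1/4$.

The functions $J$, $\nabla J$, $\wt N$ and $\wt\tau^i$ are affine in $\xi$ with values in $\mathfrak{A}$. For small $\xi$, the functions $J^{-1}$ and $|\wt N|^{-1}=|N|^{-1}(|\wt N|^2/|N|^2)^{-1/2}$ are given by convergent power series in $\mathfrak{A}$. Up to factors $y_3$, the entries of
\begin{equation}\label{coef}
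J^{-1}\nabla X,\quad A,\quad\wt N,\quad\wt n,\quad\wt\tau^i
\end{equation}
are therefore smooth functions of $\xi$ with values in $\mathfrak{A}$. Consequently $V$ is a smooth function of $z$ with values in $[\mathbb{U}(I)]^3$. So are the entries of $\nabla_\xi V$ and $\Sigma$, with values in $L^2(I;H^1(\Omega))$, and by (b) their traces, with values in $\mathbb{G}(I)$. Also $V-\partial_tX$ is smooth with values in $L^\infty(I;H^1)$, and $\cT\partial_t\xi\in[\mathbb{G}(I)]^3$. This covers every term of \eqref{defN} except $f^S\circ X$. That term is $C^1$ with values in $L^\infty$, because $\nabla f^S$ is Lipschitz and $X$ is affine in $\xi$.

When $\xi=0$ we have $X(y)=y$ and $V=w^S+u$, which gives the derivative with respect to $(u,p)$. The derivative at $0$ with respect to $\xi$ of each entry of \eqref{coef} has the form $c_0\xi+c\cdot\nabla\xi$ with $C^3$ coefficients. Hence that of $V$ is of order one in $\xi$ with $W^{2,\infty}$ coefficients, and that of $\Sigma$ is of order two with $W^{1,\infty}$ coefficients. The product rule in \eqref{defN} gives the stated form of $Q_1,Q_2,Q_3$.
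\end{proof}

\section{Feedback stabilization of the linear system}\label{s3}

We first state the two results that we quote.

\medskip\noindent
\textbf{(S) Stokes regularity} \cite{BdV}. \emph{Let $f\in[L^2(\Omega)]^3$ and let $g\in[H^{1/2}(\partial\Omega)]^3$ be tangential. Let $u\in[H^1(\Omega)]^3$ be divergence free with $u\cdot n\in H^{3/2}(\partial\Omega)$. Suppose that $2\nu(D(u),D(\varphi))=(f,\varphi)+(g,\varphi)_{\partial\Omega}$ for all divergence free $\varphi\in[H^1(\Omega)]^3$ with $\varphi\cdot n=0$. Then $u\in[H^2(\Omega)]^3$, there is $p\in H^1(\Omega)$ with $-\nabla\cdot\mathbb{T}(u,p)=f$, one has $[2\nu D(u)n]_\tau=g$, and}
\[
\|u\|_{H^2}+\|\nabla p\|\leq C\big(\|f\|+\|g\|_{H^{1/2}}+\|u\cdot n\|_{H^{3/2}}+\|u\|\big).
\]
This regularity result is local, so it applies to the periodic $C^4$ domain $\Omega$.

\medskip\noindent
\textbf{(UC) Unique continuation} \cite{FL,Fa}. \emph{Let $a$ and $c$ be a Lipschitz vector field and a Lipschitz matrix field on a ball $G\subset\R^3$. Let $\phi\in L^2(I;[H^1(G)]^3)$ and $r\in L^2(I\times G)$ satisfy}
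\[
\partial_t\phi-\nu\Delta\phi+(a\cdot\nabla)\phi+c\phi+\nabla r=0,\qquad\nabla\cdot\phi=0\qquad\text{in }I\times G.
\]
\emph{If $\phi=0$ in $I\times G'$ for some nonempty open set $G'\subset G$, then $\phi=0$ in $I\times G$.}

\medskip
Fix a small open ball $O$ centred on $\Gamma_0$ such that $\overline O\cap\Gamma=\emptyset$ and $m$ does not vanish on $\overline O\cap\Gamma_0$. Let
\[
\cB=\Big\{b\in[C_c^\infty(O\cap\Gamma_0)]^3\ ;\ \int_{\Gamma_0}b\cdot n=0\Big\},\qquad
\cB(I)=\operatorname{span}\{\theta(t)b\ ;\ \theta\in C_c^\infty(I),\ b\in\cB\}.
\]
These controls are admissible: if $b\in\cB$, then $b/m\in[C^2(\Gamma_0)]^3$ and $\mathbb{M}(b/m)=b$.

To impose the constraints \eqref{constr} we use the Neumann problem. For $\bar u\in[L^2(\Omega)]^3$ and $a\in L^2(\partial\Omega)$ with zero mean, put $\cP(\bar u,a)=\bar u-\nabla q$, where
\[
(\nabla q,\nabla\psi)=(\bar u,\nabla\psi)-(a,\psi)_{\partial\Omega}\qquad\text{for all }\psi\in H^1(\Omega).
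\]
The field $\cP(\bar u,a)$ is divergence free with normal trace $a$, and it equals $\bar u$ if $\bar u$ already has these properties. The map $\cP$ is bounded from $L^2\times L^2$ to $L^2$ and from $H^2\times H^{3/2}$ to $H^2$.

\begin{Lemma}\label{lift}
For $W^0\in\V$ and $\varepsilon>0$, there is $z\in\cX_0(\R)$ vanishing for $|t|\geq\varepsilon$ with $W_z(0)=W^0$.
\end{Lemma}

\begin{proof}
By (a) and a cut-off in time, there is such an element $(\bar u,0,\xi)$ of $\cX(\R)$. Replace $\bar u$ by $\cP(\bar u,\cT\partial_t\xi\cdot n)$.
\end{proof}

Let $\cL(\lambda)=\cL^0(\lambda)+\cL^1(\lambda)$ be obtained from $\cL$ by replacing $\partial_t$ with $\lambda\in\mathbb{C}$. It acts on complex triples $z=(u,p,\xi)\in H^2\times H^1/\mathbb{C}\times(H^4\cap L^2_0)$ such that $\nabla\cdot u=0$ and $(u-\lambda\cT\xi)\cdot n=0$. Its values are triples $F=(f,g,h)\in L^2\times H^{1/2}\times L^2_0$ with $g\cdot n=0$. We give these two spaces the norms
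\[
\|z\|_\lambda=\|u\|_{H^2}+|\lambda|\|u\|+\|\nabla p\|+\|\xi\|_{H^4}+|\lambda|^2\|\xi\|,\qquad
|F|_\lambda=\|f\|+\|g\|_{H^{1/2}}+|\lambda|^{1/4}\|g\|+\|h\|.
\]

\begin{Lemma}\label{resolvent}
There are $\sigma,C>0$ such that, for $\Re\lambda\geq\sigma$, the operator $\cL(\lambda)$ is bijective and $\|z\|_\lambda\leq C|\cL(\lambda)z|_\lambda$. Its inverse is holomorphic in $\lambda$.
\end{Lemma}

\begin{proof}
Let $\Re\lambda\geq1$. Interpolation and the inequality $\|u\|^2_{L^2(\partial\Omega)}\leq C\|u\|\|u\|_{H^1}$ give
\begin{equation}\label{interp}
|\lambda|^{1/2}\|u\|_{H^1}+|\lambda|^{3/4}\|u\|_{L^2(\partial\Omega)}+|\lambda|^{2-j/2}\|\xi\|_{H^j}\leq C\|z\|_\lambda\qquad(0\leq j\leq4).
\end{equation}
By Lemma~\ref{smooth}, it follows that
\[
|\cL^1(\lambda)z|_\lambda\leq C\Big(\|u\|_{H^1}+\|\xi\|_{H^3}+|\lambda|\|\xi\|_{H^1}
+|\lambda|^{1/4}\big(\|u\|_{L^2(\partial\Omega)}+\|\xi\|_{H^2}+|\lambda|\|\xi\|\big)\Big)\leq\frac{C\|z\|_\lambda}{|\lambda|^{1/2}}.
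\]
By a Neumann series, it is enough to prove bijectivity and the estimate for $\cL^0(\lambda)$.

\emph{Bijectivity.} Put $\zeta=\lambda\xi$. Consider the space of pairs $(\varphi,\chi)\in[H^1(\Omega)]^3\times(H^2\cap L^2_0)$ with $\nabla\cdot\varphi=0$ and $(\varphi-\cT\chi)\cdot n=0$. If $\cL^0(\lambda)z=F$, integration by parts gives, for all such pairs,
\begin{multline}\label{var}
\lambda(u,\varphi)+\lambda(\zeta,\chi)+2\nu(D(u),D(\varphi))+\delta(\nabla\zeta,\nabla\chi)+\frac\alpha\lambda(\Delta\zeta,\Delta\chi)\\
=(f,\varphi)+(h,\chi)+(g,\varphi-\cT\chi)_{\partial\Omega}.
\end{multline}
By Korn's inequality and the Lax--Milgram theorem, \eqref{var} has a unique solution $(u,\zeta)$ in that space. Taking $\chi=0$ and applying (S), we obtain $(u,p)\in H^2\times H^1$ satisfying the first two equations of $\cL^0(\lambda)z=F$. Taking then any $\chi$, with $\varphi=\cP(0,\cT\chi\cdot n)$, we obtain the plate equation, and so $\xi\in H^4$.

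\emph{Estimate.} Write $Z=\|z\|_\lambda$ and $d=|F|_\lambda$. From (S) and the plate equation,
\begin{equation}\label{ell}
Z\leq C\big(d+|\lambda|\|u\|+|\lambda|\|\zeta\|+\|\Delta\zeta\|\big).
\end{equation}
Take $(\varphi,\chi)=(u,\zeta)$ in \eqref{var}. By \eqref{interp}, the right-hand side has modulus at most $CdZ/|\lambda|$. Every term on the left has nonnegative real part, so
\[
|\lambda|\big(\|D(u)\|^2+\|\nabla\zeta\|^2\big)\leq CdZ.
\]
Using \eqref{interp} again, we deduce
\[
\|\Delta\zeta\|^2\leq|\lambda|^{1/2}\|\nabla\zeta\|\cdot|\lambda|^{1/2}\|\nabla\Delta\xi\|\leq Cd^{1/2}Z^{3/2}.
\]
The same identity, multiplied by $\lambda$, now gives $|\lambda|^2(\|u\|^2+\|\zeta\|^2)\leq C(dZ+d^{1/2}Z^{3/2})$. Thus \eqref{ell} yields $Z^2\leq C(d^2+dZ+d^{1/2}Z^{3/2})$, and $Z\leq Cd$ by Young's inequality.

Finally, the substitution $u=u'+\lambda\cP(0,\cT\xi\cdot n)$ turns $\cL(\lambda)$ into a polynomial family of isomorphisms between fixed spaces. This proves holomorphy.
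\end{proof}

\begin{Proposition}\label{wp}
Let $I=(0,T)$ be bounded, $F\in\cY(I)$, $b\in\cB(I)$ and $W^0\in\V$. The problem
\begin{equation}\label{lin}
z\in\cX_b(I),\qquad\cL z=F+Bb,\qquad W_z(0)=W^0
\end{equation}
has a unique solution. For $b=0$, it satisfies $\|z\|_{\cX(I)}\leq C_T(\|F\|_{\cY(I)}+\|W^0\|_\V)$.
\end{Proposition}

\begin{proof}
After subtracting $(\cP(0,b\cdot n),0,0)$ and the function of Lemma~\ref{lift}, we may assume $b=0$ and $W^0=0$. Extend $F$ by zero, using (c), and let $\widehat F$ be its Laplace transform. The function $\cL(\lambda)^{-1}\widehat F(\lambda)$ is holomorphic and polynomially bounded for $\Re\lambda>\sigma$. By the Paley--Wiener--Schwartz theorem, it is the Laplace transform of a distribution $z$ supported in $t\geq0$. Lemma~\ref{resolvent} and Plancherel's theorem on the line $\Re\lambda=2\sigma$ give $e^{-2\sigma t}z\in\cX(\R)$. Hence $W_z(0)=0$ and $z$ solves \eqref{lin}.

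Suppose now that $z$ solves \eqref{lin} with zero data. Extend it by zero for $t<0$, and by Lemma~\ref{lift} for $t>T$. We get a compactly supported $z\in\cX_0(\R)$ such that $\cL z$ is supported in $t\geq T$. By Lemma~\ref{resolvent}, $e^{\lambda T}\widehat z(\lambda)$ is polynomially bounded for $\Re\lambda>\sigma$, so $z=0$ for $t<T$. The estimate follows from the open mapping theorem.
\end{proof}

The next statement is the only place where $\beta_0\neq0$ is used.

\begin{Proposition}\label{ac}
Let $\beta_0\neq0$ and $I=(0,1)$. The states $W_z(1)$, where $z$ solves \eqref{lin} with $F=0$, $W^0=0$ and $b\in\cB(I)$, are dense in $\V$.
\end{Proposition}

\begin{proof}
Let $\ell\in\V'$ vanish on these states. For $b=0$ and $W^0=0$, the number $\ell(W_z(1))$ is a continuous linear function of $F=(f,g,h)\in\cY(I)$. So there are $\phi\in[L^2(I\times\Omega)]^3$, $\zeta\in L^2(I;L^2_0(\omega))$ and a continuous linear form $\Lambda$ such that
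\begin{equation}\label{dual}
\ell(W_z(1))=\int_{I\times\Omega}f\cdot\phi+\Lambda(g)+\int_{I\times\omega}h\zeta.
\end{equation}
By linearity and the choice of $\ell$, this identity holds for every $b\in\cB(I)$ and every $z\in\cX_b(I)$ with $W_z(0)=0$, where $(f,g,h)=\cL z-Bb$. We make three choices of $z$, all with $\xi=0$ and $W_z(1)=0$. Let $\Omega'=\Omega\cup O$. Extend $\phi$ to $\Omega'$ by zero, and $w^S$ as a $W^{2,\infty}$ field.

First take $z=(0,p,0)$ and $b=0$. Then
\begin{equation}\label{press}
\int_{I\times\Omega}\nabla p\cdot\phi=\int_{I\times\omega}p|_\Gamma\,\zeta\qquad\text{for all }p\in L^2(I;H^1(\Omega)).
\end{equation}
In particular $\nabla\cdot\phi=0$ in $I\times\Omega'$.

Next take $z=(\theta\psi,0,0)$, with $\theta\in C_c^\infty(I)$ and $\psi\in[C_c^\infty(\Omega')]^3$ divergence free, and
\[
b=\theta\,\Big((\psi\cdot n)n+\frac1{\beta_0}[2\nu D(\psi)n+\beta_1\psi]_\tau\Big)\Big|_{\Gamma_0}.
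\]
The divergence theorem shows that $b\in\cB(I)$. We have $z\in\cX_b(I)$, $g=0$ and $h=0$, so
\[
\int_{I\times\Omega'}\Big(\theta'\psi+\theta\big(-\nu\Delta\psi+(w^S\cdot\nabla)\psi+(\psi\cdot\nabla)w^S\big)\Big)\cdot\phi=0.
\]
Let $\phi_\varepsilon$ be a mollification of $\phi$ in time, defined on $(\varepsilon,1-\varepsilon)$. Since $(\nabla\cdot w^S)\phi=0$, de Rham's theorem gives $r$ such that
\[
-\partial_t\phi_\varepsilon-\nu\Delta\phi_\varepsilon-(w^S\cdot\nabla)\phi_\varepsilon+(\nabla w^S)^*\phi_\varepsilon+\nabla r=0,\qquad\nabla\cdot\phi_\varepsilon=0\qquad\text{in }\Omega'.
\]
Applying $\curl\curl$, we find that $\Delta^2\phi_\varepsilon$ is bounded in time with values in $H^{-3}_{\rm loc}$. By interior regularity, $\phi_\varepsilon$ is bounded with values in $H^1_{\rm loc}$. Then $\nabla r$ is bounded with values in $H^{-1}_{\rm loc}$, so $r$ can be taken bounded with values in $L^2_{\rm loc}$. Now $\phi_\varepsilon$ vanishes in $O\setminus\overline\Omega$, and $\Omega'$ is connected. Reversing time and applying (UC) along chains of balls, we get $\phi_\varepsilon=0$. Hence $\phi=0$, and $\zeta=0$ by \eqref{press}.

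Last, let $g_0\in[H^{1/2}(\partial\Omega)]^3$ be tangential. Solve
\[
(u_0,\varphi)+2\nu(D(u_0),D(\varphi))+(\beta u_0,\varphi)_{\partial\Omega}=(g_0,\varphi)_{\partial\Omega}
\]
in the space of divergence free $H^1$ fields tangent to $\partial\Omega$. By (S), $u_0\in H^2$ and $[2\nu D(u_0)n+\beta u_0]_\tau=g_0$. The choice $z=(\theta u_0,0,0)$, $b=0$ gives $\Lambda(\theta g_0)=0$. So $\Lambda=0$ by (c).

The right-hand side of \eqref{dual} is thus identically zero. By Lemma~\ref{lift}, $W_z(1)$ can be any element of $\V$. Therefore $\ell=0$.
\end{proof}

From now on $T=t_0+2$. On $(0,T)$ we look for a feedback of the form
\begin{equation}\label{defC}
(\cC z)(t)=\sum_{k=1}^{N_\gamma}\theta_k(t)\,b_k\int_0^1(W_z(s),\kappa_k(s))_\cH\,ds,
\end{equation}
with $\theta_k\in C_c^\infty(T-1,T)$, $b_k\in\cB$ and $\kappa_k\in C([0,1];\cH)$. Let $\cX_\cC$ be the closed subspace of $\cX(0,T)$ defined by \eqref{constr} with $b=\cC z$. If $z\in\cX_\cC$, then $W_z(0)$ and $W_z(T)$ belong to $\V$, because $\cC z$ vanishes near $0$ and $T$.

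\begin{Theorem}\label{linstab}
Under the assumptions of Theorem~\ref{main}, one can choose $\cC$ such that $z\mapsto(\cL z-B\cC z,W_z(0))$ is an isomorphism from $\cX_\cC$ onto $\cY(0,T)\times\V$, and
\begin{equation}\label{contr}
\|W_z(T)\|_\V\leq\tfrac12e^{-2\gamma T}\|W_z(0)\|_\V\qquad\text{whenever }z\in\cX_\cC\text{ and }\cL z=B\cC z.
\end{equation}
\end{Theorem}

\begin{proof}
The first assertion holds for every choice of $\cC$. Indeed the control vanishes on $(0,1)$, so Proposition~\ref{wp} determines $z$ there. This determines $\cC z$, and Proposition~\ref{wp} then gives $z$ on $(0,T)$.

Write $S(t)W^0=W_z(t)$ for the solution of \eqref{lin} with $F=0$ and $b=0$. The map $W^0\mapsto S(\cdot)W^0$ is bounded from $\V$ to $L^2(0,T;H^2\times H^4\times H^2)\cap H^1(0,T;\cH)$. By the Aubin--Lions lemma, it is compact into $L^2(0,T;\V)$. Since $S(T)=S(T-t)S(t)$,
\[
\|S(T)W^0\|_\V^2\leq C\int_0^T\|S(t)W^0\|_\V^2\,dt.
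\]
Hence $S(T)$ is compact on the Hilbert space $\V$, and is a norm limit of finite sums of operators $W^0\mapsto\ell(W^0)Y$ with $\ell\in\V'$ and $Y\in\V$.

In these sums, $\ell$ and $Y$ may be taken in any dense subspaces. The forms
\[
\ell_\kappa(W^0)=\int_0^1(S(s)W^0,\kappa(s))_\cH\,ds,\qquad\kappa\in C([0,1];\cH),
\]
are dense in $\V'$: if they all vanish at $W^0$, the choice $\kappa=S(\cdot)W^0$ gives $W^0=0$. Let $Y(\theta,b)$ be the state reached at time $T$ from zero data with the control $\theta b$, where $\theta\in C_c^\infty(T-1,T)$ and $b\in\cB$. By Proposition~\ref{ac} and a translation in time, these states span a dense subspace of $\V$. So there are finitely many $\kappa_k,\theta_k,b_k$ such that
\[
\Big\|S(T)W^0+\sum_k\ell_{\kappa_k}(W^0)\,Y(\theta_k,b_k)\Big\|_\V\leq\tfrac12e^{-2\gamma T}\|W^0\|_\V\qquad\text{for all }W^0\in\V.
\]
The vector on the left is $W_z(T)$ for the solution $z\in\cX_\cC$ of $\cL z=B\cC z$, $W_z(0)=W^0$.
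\end{proof}

\section{Fixed point}\label{s4}

We now show that $0$ is an attracting fixed point of the nonlinear period map. By Lemma~\ref{smooth} and Theorem~\ref{linstab}, the inverse function theorem applies at $0$ to
\[
\cX_\cC\ni z\longmapsto\big(\cN(z)-B\cC z,\ W_z(0)\big)\in\cY(0,T)\times\V.
\]
For small $W^0\in\V$ it gives a solution $z$ of \eqref{abs} on $(0,T)$ with $b=\cC z$ and $W_z(0)=W^0$. This solution is a $C^1$ function of $W^0$ that vanishes at $0$. Its derivative at $0$ is the solution operator of the linear closed-loop problem. By \eqref{contr}, there is therefore $R>0$ such that
\begin{equation}\label{period}
\|z\|_{\cX(0,T)}\leq C\|W^0\|_\V,\qquad\|W_z(T)\|_\V\leq e^{-2\gamma T}\|W^0\|_\V\qquad\text{if }\|W^0\|_\V\leq R.
\end{equation}
For $R$ small we also have $1+\eta^S+\xi>0$.

\subsection{Proof of Theorem~\ref{main}}

\emph{Existence and decay.} The equations are autonomous, so \eqref{period} can be iterated on the intervals $I_j=(jT,(j+1)T)$. Since $W_z$ is continuous at the junctions, the pieces form a strong solution, and
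\begin{equation}\label{pieces}
\|z\|_{\cX(I_j)}\leq Ce^{-2\gamma jT}\|W^0\|_\V.
\end{equation}
Multiplying by $e^{\gamma(j+1)T}$ and summing over $j$ gives \eqref{decay}.

\medskip\noindent
\emph{Form of the feedback.} Put $v_k=b_k/m$, and extend $\theta_k$ and $\kappa_k$ by zero to $\R$. The control just used is $b=\mathbb{M}v$, where
\begin{equation}\label{law}
v(t)=\sum_{k=1}^{N_\gamma}\sum_{j\geq0}\theta_k(t-jT)\Big(\int_{jT}^{jT+1}(W_z(s),\kappa_k(s-jT))_\cH\,ds\Big)v_k.
\end{equation}
Choose $q_k\in C_c^\infty(\Omega)$ with disjoint supports and $\|\nabla q_k\|=1$, and put $\Phi_k=(\nabla q_k,0,0)$. These vectors are orthonormal in $\cH$. They are orthogonal to $W_z(t)$ for every $t$, because $\nabla\cdot u=0$. Define
\[
K(t,s)Y=\sum_{k=1}^{N_\gamma}\sum_{j\geq0}\theta_k(t+t_0-jT)\,(Y,\kappa_k(s-jT))_\cH\,\Phi_k\qquad(Y\in\cH).
\]
At most one $j$ contributes at each point, so $K\in L^\infty(\R^2;\cL(\cH))$. If $\theta_k(t-jT)\neq0$, then $t-t_0>jT+1$, so that $(jT,jT+1)\subset(0,t-t_0)$. Hence \eqref{fb} is exactly \eqref{law}.

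\medskip\noindent
\emph{Uniqueness.} Let $z'$ be a different strong solution with the same initial state, not assumed to be small. Let $t_*\geq0$ be the largest time up to which $z'=z$, and take it as the new origin of time. By \eqref{pieces}, $\|z\|_{\cX(0,T)}\leq CR$ with $C$ independent of $t_*$. Because of the delay, the two controls agree on $(0,t_0)$. So $d=z'-z$ belongs to $\cX_0(0,t_0)$, $W_d(0)=0$, and $\cN(z')=\cN(z)$ on $(0,t_0)$.

For $0<\varepsilon<t_0$, let $d_\varepsilon\in\cX_0(0,T)$ solve $\cL d_\varepsilon=1_{(0,\varepsilon)}\cL d$ with zero initial state. By Proposition~\ref{wp}, $d_\varepsilon=d$ on $(0,\varepsilon)$. By (c), $d_\varepsilon\to0$ in $\cX(0,T)$ as $\varepsilon\to0$. Since $\cN$ is local in time,
\[
\cL d_\varepsilon=-1_{(0,\varepsilon)}\big(\cN(z+d_\varepsilon)-\cN(z)-\cL d_\varepsilon\big).
\]
Proposition~\ref{wp}, (c) and the mean value inequality give
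\[
\|d_\varepsilon\|_{\cX(0,T)}\leq C\sup_{0\leq s\leq1}\|D\cN(z+sd_\varepsilon)-D\cN(0)\|_{\cX\to\cY}\,\|d_\varepsilon\|_{\cX(0,T)}.
\]
If $R$ was chosen small enough, independently of $z'$, the factor in front of $\|d_\varepsilon\|_{\cX(0,T)}$ is less than $1$ for small $\varepsilon$. Then $d=0$ on $(0,\varepsilon)$, which contradicts the definition of $t_*$.\qed

\subsection{Proof of Proposition~\ref{counter}}

Put $\varphi=\cos(ky_3)e_1$ and $\mu=\nu k^2$. In $\Omega=\omega\times(0,1)$ we have $\nabla\cdot\varphi=0$ and $-\nabla\cdot\mathbb{T}(\varphi,0)=\mu\varphi$. On $\partial\Omega$ we have $\varphi\cdot n=0$ and $\mathbb{T}(\varphi,0)n=-\beta\varphi$. At the rest state, $\cN_1(0,0,\xi)=0$ and $\cN_2(0,0,\xi)$ is quadratic in $\xi$, so $Q_1=Q_2=0$.

Let $z$ be a strong solution, $(f,g,h)=\cL z$ and $a(t)=(u(t),\varphi)$. Whatever the normal trace of $u$, Green's formula gives
\[
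a'+\mu a=(f,\varphi)+(g,\varphi)_{\partial\Omega}.
\]
Since $\beta_0=0$, we have $\cN(z)=0$ for every control. By Lemma~\ref{smooth}, it follows that $\|\cL z\|_{\cY(j,j+1)}=o(\|z\|_{\cX(j,j+1)})$ as the latter norm tends to $0$, uniformly in $j$.

Suppose that \eqref{decay} holds with a fixed $C$ for $W^0=(\varepsilon\varphi,0,0)$ and all small $\varepsilon$. Then $\|z\|_{\cX(j,j+1)}\leq C'\varepsilon e^{-\gamma j}$, so $\|a'+\mu a\|_{L^2(j,j+1)}\leq o(\varepsilon)e^{-\gamma j}$ uniformly in $j$. As $\gamma>\mu$, we have $e^{\mu t}a(t)\to0$ when $t\to\infty$. Therefore
\[
\varepsilon\|\varphi\|^2=a(0)=-\int_0^\infty e^{\mu t}(a'+\mu a)\,dt=o(\varepsilon),
\]
which is a contradiction.\qed

\end{document}
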